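# Nowhere smooth corrections in the adjusted Viterbi training for Gaussian hidden Markov models

Claude

*Autonomous unpublished manuscript*

The *adjusted Viterbi training* of Lember and Koloydenko subtracts from each update the asymptotic bias of the Viterbi estimators. This bias is explicit for mixtures and is known to exist for a broad class of hidden Markov models. This paper shows that existence cannot in general be improved to a closed formula. We consider $K$-state models with positive transition probabilities and emissions $N(\theta_l,I)$ on $\mathbb R^D$ with distinct means. Wherever they are defined, the corrections are locally Lipschitz. If the means are affinely independent, which requires $K\le D+1$, they are real analytic off finitely many hypersurfaces. One further state can destroy this. For every $D\ge1$ and $K=D+2$, we exhibit a nonempty open set of parameters in which no mean correction is infinitely differentiable in a neighborhood of any point. The same holds for the limiting Viterbi log-likelihood. The smallest case has three states and scalar observations. Nor can Lipschitz continuity be improved to differentiability: along an analytic curve of four-state models, the matrix of transition corrections is differentiable exactly at the irrational values of the parameter.

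## 1. Introduction

Viterbi training (VT) fits a hidden Markov model (HMM) by decoding the hidden states and then treating the decoded path as if it had been observed. The procedure is fast, but it moves away from the true parameters even when the sample is infinite. The *adjusted Viterbi training* (VA) of [9, 11, 12] compensates by adding a deterministic correction to each update. Its use therefore depends on what kind of function this correction is.

### 1.1. The correction functions

Let $Y$ be a stationary Markov chain on $S=\{1,\dots,K\}$, $K\ge2$, with transition matrix $\mathbb P=(p_{ij})$. Given $Y$, let the observations $X_t\in\mathbb R^D$ be independent with laws $N(\theta_{Y_t},I)$. Write $\psi=(\mathbb P,\theta)$. Throughout, all $p_{ij}$ are positive and the means are distinct.

Suppose that the Viterbi alignment is computed with the true $\psi$. Let $\mu_l(\psi)$ be the limiting average of the observations assigned to state $l$, and let $q_{ij}(\psi)$ be the limiting proportion of visits of the alignment to $i$ that are followed by $j$. The VA corrections are
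$$
\Delta_l(\psi)=\theta_l-\mu_l(\psi),\qquad R_{ij}(\psi)=p_{ij}-q_{ij}(\psi).\tag{1.1}
$$
They are defined whenever the alignment visits every state with positive frequency.

The main achievement of [12] is the existence of such limits for general HMMs. Section 2.4 of that paper points out the need for explicit expressions, like the Gaussian integrals over Voronoi cells that are available for mixtures. With Gaussian noise, ties have probability zero and the alignment regenerates at times with exponential tails. One might thus expect (1.1) to be at least piecewise analytic.

### 1.2. Contribution of this work

We show that this expectation is correct for affinely independent means and fails as soon as $K=D+2$.

- The corrections are locally Lipschitz (Theorem 2.1). For affinely independent means, they are real analytic off finitely many hypersurfaces (Theorem 2.2).
- For $K=D+2$, there is an explicit nonempty open set $\mathcal U$ of parameters on which every $\Delta_l$ is *nowhere smooth*, that is, $C^\infty$ on no nonempty open subset. So are $R_{11}$, $R_{KK}$ and the limiting Viterbi log-likelihood. This is the main result (Theorem 4.1).
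- For four equally spaced scalar means, there is an analytic curve of transition matrices along which $R=(R_{ij})$ is differentiable exactly at the irrational parameter values (Theorem 5.1).

Consequently, no expression that is analytic on the pieces of a finite case distinction with nowhere dense boundaries can represent $\Delta_l$ on an open part of $\mathcal U$. The three-state and four-state examples below satisfy all the hypotheses of [12].

The singularities come from special families of tied paths, which we call *ladders*. A ladder with block lengths $n_0,\dots,n_{L-1}$ is tied when a certain function of the parameters equals $\sum_j n_j\tau^j/\sum_j\tau^j$. Here $\tau\in(-1,0)$ is determined by the means. The block lengths thus act as digits in a negative base, which makes such parameters dense. Each ladder produces a jump in the derivative of order $LD$. The main difficulty is to prove that other ties do not cancel this jump.

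### 1.3. Previous related work

Infinite alignments were constructed by Caliebe and Rösler [4] and, under weaker conditions, in [12, 13, 14]. We use the length-one barriers of [4] and the regeneration idea of [12]. Kuljus and Lember [10] proved convergence of several risks, including the log-likelihood risk. Corrections were derived for mixtures in [11] and simulated for HMMs in [9]. We are not aware of earlier results on their regularity for dependent Gaussian models.

The closest work is that of Allahverdyan and Galstyan [1]. For the binary symmetric HMM, they found that the statistics of the alignment jump at a discrete sequence of noise levels; see [2] for a solvable model of VT. Such jumps require ties of positive probability and, by Theorem 2.1, do not occur here. In the positive direction, Baccelli and Hong [3] obtained analytic expansions of max-plus Lyapunov exponents in the probabilities assigned to fixed matrices. Han and Marcus [7] proved analyticity of the entropy rate for classes of HMMs that include Gaussian channels. Theorem 4.1 shows how different the situation is when the sum over paths is replaced by the maximum.

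The polyhedral view of decoding is due to Pachter and Sturmfels [15]. The role of circuits in changes of polyhedral subdivisions is classical [6], and our digit construction is a variant of the negative-base expansions of [8]. The versions needed here are proved below.

### 1.4. Organization of the rest of the paper

Section 2 represents the limits by series and proves the positive results. Section 3 relates jumps of derivatives to ties. Section 4 constructs ladders and proves the main theorem, and Section 5 treats the four-state model. Section 2.3 is not used later.

## 2. The corrections

### 2.1. The model

Let $\Psi$ be the set of parameters with positive $\mathbb P$ and distinct means, and let $f_l$ be the density of $N(\theta_l,I)$. Define the *weights*
$$
w_{ij}=\log p_{ij}-|\theta_j|^2/2 .
$$
Among paths $y=y_{0:n+1}$ with given end-points, the Viterbi alignment maximizes the score
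$$
H(y;x)=\sum_{i,j}w_{ij}N_{ij}(y)+\langle\theta(y),x\rangle,\qquad \theta(y)=(\theta_{y_1},\dots,\theta_{y_n}),\quad x=x_{1:n}\in\mathbb R^{nD},
$$
where $N_{ij}(y)$ counts the transitions from $i$ to $j$. Distinct paths have distinct vectors $\theta(y)$, so the maximizer is unique for almost every $x$.

Adding $c+b_j-b_i$ to $w_{ij}$ does not change the maximizers. Up to this equivalence, every real matrix $w$ is a weight matrix. Indeed, let $\Lambda$ and $\omega$ be the Perron root and right eigenvector of $W_{ij}=\exp(w_{ij}+|\theta_j|^2/2)$, and put
$$
\mathbb P[w]_{ij}=\frac{W_{ij}\,\omega_j}{\Lambda\,\omega_i}.\tag{2.1}
$$
This positive stochastic matrix is analytic in $w$. It equals $\mathbb P$ when $w$ is the weight matrix of $(\mathbb P,\theta)$.

In the present setting, the hypotheses of [12] reduce to its condition (3.11): for every $l$,
$$
f_l(x)\max_jp_{jl}>\max_{i\ne l}\Big(f_i(x)\max_jp_{ji}\Big)\quad\text{for some }x.\tag{2.2}
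$$
We do not need (2.2), but we verify it in the examples.

### 2.2. Barriers and a series for the limits

**Definition 2.1.** *An observation $x$ forces the state $o$ if*
$$
w_{io}+\langle\theta_o,x\rangle+w_{oj}>w_{il}+\langle\theta_l,x\rangle+w_{lj}\qquad\text{for all } i,j\text{ and all } l\ne o.
$$

At an interior time, such an observation sends every optimal path through $o$. If $\theta_o$ is a vertex of the convex hull of the means, then a nonempty open set of observations forces $o$.

Fix such an $o$ and work in a small compact neighborhood of a given parameter. Choose a smooth, nonzero, compactly supported $\chi:\mathbb R^D\to[0,1/2]$ whose support forces $o$ throughout this neighborhood. Given $X$, mark each time $t$ independently with probability $\chi(X_t)$. On the event that $0$ and $n+1$ are consecutive marks, $X_{1:n}$ has the strictly positive density
$$
h_n(x;\psi)=\sum_{y_{0:n+1}}\mathbf P(Y_{0:n+1}=y)\,\chi_{y_0}\chi_{y_{n+1}}\prod_{t=1}^n(1-\chi(x_t))f_{y_t}(x_t),\qquad\chi_l=\int\chi f_l .
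$$
From now on, the paths in a window of length $n$ have $y_0=y_{n+1}=o$, and $v(x)$ denotes the best of them. Put $U(x)=n+1+\sum_t|x_t|$.

**Lemma 2.1.** *The frequency of transitions $i\to j$ in the alignment converges almost surely to a constant $\rho_{ij}$. The sum of the observations assigned to $l$, divided by the sample size, converges almost surely to a constant $m_l$. These limits are*
$$
\rho_{ij}=\sum_{n\ge0}\int N_{ij}(v(x))h_n\,dx,\qquad
m_l=1_{\{l=o\}}\mathbf E[X_0\chi(X_0)]+\sum_{n\ge1}\sum_{t=1}^n\int1_{\{v_t(x)=l\}}x_th_n\,dx.\tag{2.3}
$$
*There is $\kappa<1$ such that, for every $r$, every derivative $\partial$ of order at most $r$ in $(x,\psi)$ and every set $T$ of at most $r$ scalar coordinates of $x$,*
$$
\int\sup_{x_T}U(x)^r|\partial h_n(x;\psi)|\,dx_{T^c}\le C_r(n+1)^{C_r}\kappa^n .\tag{2.4}
$$

**Proof.** Let $\kappa$ be the supremum of $1-\chi_l$ over $l$ and $\psi$. A derivative of $\mathbf P(Y_{0:n+1}=y)$ of order at most $r$ is bounded by $C_r(n+1)^r\mathbf P(Y_{0:n+1}=y)$. Expanding $U^r$ and $\partial$ gives, for each hidden path, polynomially many products. In each product, at most $3r$ factors are affected by $U^r$, $\partial$ or the supremum. Each of these contributes a bounded amount, and every other factor integrates to at most $\kappa$. This proves (2.4).

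Between consecutive interior marks, the alignment equals $v$. The marked process is stationary and ergodic, and the sums over a window are integrable by (2.4). The ergodic theorem gives (2.3), the two boundary windows being negligible. $\square$

Put $\rho_l=\sum_j\rho_{lj}$ and $\Psi_+=\{\psi\in\Psi:\min_l\rho_l>0\}$. On $\Psi_+$, we have $q_{ij}=\rho_{ij}/\rho_i$ and $\mu_l=m_l/\rho_l$. The maximal joint log-likelihood of a path and the data, divided by the sample size, converges to
$$
\lambda(\psi)=\sum_{i,j}\rho_{ij}w_{ij}+\sum_l\langle\theta_l,m_l\rangle-\tfrac12\mathbf E|X_0|^2-\tfrac D2\log2\pi.\tag{2.5}
$$

**Theorem 2.1.** *The functions $\rho_{ij}$, $m_l$ and $\lambda$ are locally Lipschitz on $\Psi$. Hence $\Psi_+$ is open and the corrections are locally Lipschitz on it.*

**Proof.** Change $\psi$ by $\varepsilon$. By (2.4), the change of the densities in (2.3) contributes $O(\varepsilon)$. Every score changes by at most $C\varepsilon U(x)$. Hence, if $v(x)$ changes, there are $t$ and $i\ne j$ such that the best original scores through $(t,i)$ and $(t,j)$ differ by at most $2C\varepsilon U(x)$.

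This difference is $\langle\theta_i-\theta_j,x_t\rangle$ plus a function of the other observations. Choose a scalar coordinate $c$ of $x_t$ in which $\theta_i$ and $\theta_j$ differ, and fix all other coordinates of $x$. For each integer $u\ge1$, the offending values of $x_c$ with $u\le U(x)<u+1$ have measure $O(\varepsilon u)$. On them, $Uh_n\le u^{-3}\sup_{x_c}U^4h_n$. The window statistics in (2.3) are bounded by $U$. Integrating, using (2.4) and summing over $u,t,i,j,n$ gives $O(\varepsilon)$. $\square$

### 2.3. Affinely independent means

**Lemma 2.2.** *Let $\zeta_a(d,w)$ be finitely many linear forms in $(d,w)$. Suppose that every subfamily having a common zero $d$ for $w=w^0$ has one for every $w$. Then, for $w$ near $w^0$, there are diffeomorphisms $G_w(d)=d+\Xi(d)(w-w^0)$, with $\Xi$ and its derivative bounded, such that $\zeta_a(G_w(d),w)$ and $\zeta_a(d,w^0)$ have the same sign for all $a$ and $d$.*

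**Proof.** Choose $\varepsilon>0$ such that a subfamily has a common zero at $w^0$ whenever all its members satisfy $|\zeta_a(d,w^0)|\le\varepsilon$ at some $d$. For each subfamily $A$ with a common zero, choose a linear map $\Xi_A$ with $\zeta_a(\Xi_Aw,w)=0$ for all $a\in A$ and all $w$. Let $\eta$ be a smooth cutoff, supported in $[-\varepsilon,\varepsilon]$ and equal to one on $[-\varepsilon/2,\varepsilon/2]$. Put
$$
\Xi(d)=\sum_A\Xi_A\prod_{a\in A}\eta(\zeta_a(d,w^0))\prod_{a\notin A}\big(1-\eta(\zeta_a(d,w^0))\big).
$$
The scalar weights sum to one. If $|\zeta_a(d,w^0)|\le\varepsilon/2$, then only sets $A\ni a$ contribute, so $\zeta_a(G_w(d),w)=\zeta_a(d,w^0)$. Otherwise the sign is preserved because $G_w$ is uniformly close to the identity. It is also close in $C^1$, and hence is a diffeomorphism. $\square$

Let $d,\tilde d$ range over $\mathcal E=\mathbb R^K/\mathbb R\mathbf 1$, and consider the forms
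$$
(d_i+w_{ij}+\tilde d_j)-(d_{i'}+w_{i'j'}+\tilde d_{j'}).\tag{2.6}
$$
For each subfamily, the matrices $w$ for which it has a common zero form a rational linear subspace. This subspace contains all matrices $(a_i+b_j)$. Call $\mathbb P$ *exceptional* if $(\log p_{ij})$, or equivalently $w$, lies in one of these subspaces that is proper. The exceptional matrices lie on finitely many hypersurfaces $\prod p_{ij}^{F_{ij}}=1$ with integer exponents. For $K=2$, only the mixtures, $p_{11}p_{22}=p_{12}p_{21}$, can be exceptional.

**Theorem 2.2.** *Let $\psi^0\in\Psi_+$ have affinely independent means and a non-exceptional transition matrix. Then the corrections and $\lambda$ are real analytic near $\psi^0$.*

**Proof.** The map $\Gamma_w(d)_j=\max_i(d_i+w_{ij})$ has bounded range in $\mathcal E$. The forward scores satisfy
$$
d_{t+1}=\Gamma_w(d_t)+\xi_{t+1},\qquad\xi_t=(\langle\theta_j,X_t\rangle)_{j\in S}.
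$$
A forcing observation at time $t$ resets $\Gamma_w(d_t)$ to $(w_{oj})_j$, so this recursion defines a stationary function of the past. By affine independence, given $Y_t=l$, the vector $\xi_t$ has a nondegenerate Gaussian density $\phi_l$ on $\mathcal E$.

Apply Lemma 2.2 to the forms (2.6) with $j=j'$. The indices attaining the maxima in $\Gamma_w(G_w(d))$ then do not depend on $w$. Hence $\Gamma_w(G_w(d))$ is affine in $w$, with coefficients bounded in $d$. The Markov chain $(G_w^{-1}(d_t),Y_t)$ has transition density
$$
p_{ll'}\,\phi_{l'}\big(G_w(d')-\Gamma_w(G_w(d))\big)\det G_w'(d').
$$
This extends holomorphically to a fixed complex neighborhood of $\psi^0$, where it is bounded by $Ce^{-c|d'|^2}$. The transition operator $\mathcal L_\psi$ on $L^1(\mathcal E\times S)$ is therefore analytic in $\psi$.

At $\psi^0$, the density is bounded below by a positive function of $d'$. Thus $\mathcal L_{\psi^0}$ is a strict contraction on functions of integral zero. Let $u_0$ be its invariant density and let $\Pi u=u_0\int u$. Then $\mathrm{Id}-\mathcal L_{\psi^0}+\Pi$ is invertible, and the invariant density $(\mathrm{Id}-\mathcal L_\psi+\Pi)^{-1}u_0$ is analytic in $L^1$. The same argument applies to the backward scores $\tilde d_t=\Gamma_{w^\top}(\tilde d_{t+1})+\xi_t$.

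Given $Y_{-1:2}$, the variables $d_{-1},X_0,X_1,\tilde d_2$ are independent. The pair of decoded states at times $0,1$ maximizes $d_0(i)+w_{ij}+\tilde d_1(j)$. Conditionally also on $d_{-1}$ and $\tilde d_2$, the probability that this pair is $(i,j)$ is a nondegenerate Gaussian integral over a polyhedron defined by the forms (2.6). Lemma 2.2 transforms it into an integral over a fixed polyhedron. In the transformed variables, this probability is thus holomorphic in $\psi$ and bounded, uniformly in the conditioning values. Integrating against the two invariant densities shows that $\rho_{ij}$ is analytic.

Finally, the decoded state at time $0$ is the index of the largest coordinate of $Z=\Gamma_w(d_{-1})+\xi_0+\Gamma_{w^\top}(\tilde d_1)$. Given $d_{-1},\tilde d_1$ and $Y_{-1:1}$, the pair $(X_0,Z)$ is Gaussian and $Z$ is nondegenerate. Integrating the affine regression of $X_0$ on $Z$ over a fixed cone shows in the same way that $m_l$ is analytic. $\square$

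## 3. Ties

Fix the means, a matrix $w$ and a pair $(i_0,j_0)$. Obtain $w(s)$ by adding $s$ to $w_{i_0j_0}$, and let $\psi(s)=(\mathbb P[w(s)],\theta)$ for $s$ in a small compact interval. With $N=N_{i_0j_0}$, the alignment maximizes $H_s=H+sN$. Denote the maximizer by $v^s(x)$.

### 3.1. Critical tie sets

**Definition 3.1.** *A tie set is the set $A$ of all maximizers of $H_s(\cdot\,;x)$ for some $(x,s)$. Its face $\Phi_A$ consists of all $(x,s)$ with this set of maximizers. Its rank is the affine dimension of $\{\theta(y):y\in A\}$. A dependence of $A$ is a vector $(a_y)_{y\in A}$ with $\sum a_y=0$ and $\sum a_y\theta(y)=0$. We call $A$ critical if $\sum a_yN(y)\ne0$ for some dependence.*

The faces are the relatively open cells of a polyhedral complex in $\mathbb R^{nD+1}$. For a non-critical set of rank $k$, the face has codimension $k$ and is transverse to the hyperplanes of constant $s$. For a critical set of rank $k$, the face has codimension $k+1$. It lies in a hyperplane $s=s_A$, determined by $\sum a_yH_s(y;x)=0$. We call $s_A$ the *level* of $A$.

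A set of rank $k$ is a *circuit* if it has $k+2$ elements and a dependence with no zero coefficient.

### 3.2. Jumps of the derivatives

Say that a function $f$ of $s$ is *regular* if there are functions $f_0,f_1,\dots$ of bounded variation such that $f=f_0$ and $f_r'=f_{r+1}$ almost everywhere. Put
$$
[f]_r(s)=f_r(s+)-f_r(s-).
$$
If $f$ is $C^\infty$ near $s$, then all these jumps vanish. Suppose that $f$ and $\tilde f$ are regular, that $\tilde f$ is bounded away from zero, and that neither has a jump of order less than $k\ge1$ at $s$. The quotient rule then gives, at $s$,
$$
[f/\tilde f]_k=\big([f]_k-(f/\tilde f)[\tilde f]_k\big)/\tilde f.\tag{3.1}
$$

Let $h(x,s)$ be smooth, with all derivatives rapidly decreasing in $x$. Let $\|h\|_r$ be the supremum of $\int\sup_{x_T}|\partial h|\,dx_{T^c}$ over $s$, over $|T|\le r$ and over derivatives $\partial$ of order at most $r$.

**Lemma 3.1.** *Let $\varphi$ be a function on paths with $|\varphi|\le n+1$, and let $I(s)=\int\varphi(v^s(x))h(x,s)\,dx$.*

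(a) *$I$ is regular. The supremum norm and the total variation of $I_r$ are at most $C_r(n+1)^{C_r}\|h\|_{r+1}$.*

(b) *Suppose that all critical sets of level $s_0$ have rank at least $k$. Then $[I]_r(s_0)=0$ for $r<k$, and*
$$
[I]_k(s_0)=\sum_Ac_A(\varphi)\int_{\Phi_A}h .
$$
*The sum is over the critical sets of level $s_0$ and rank $k$, the integrals are with respect to surface measure, and $c_A(\varphi)$ does not depend on $h$.*

(c) *If such an $A$ is a circuit with dependence $a$, and $\nu=\sum a_yN(y)$, then*
$$
c_A(\varphi)=C_A\frac{(-\nu)^{k+1}}{\prod_ya_y}\sum_ya_y\varphi(y),\qquad C_A>0 .
$$

**Proof.** For each tie set $A$ of rank $k$, choose a set $T=T_A$ of $k$ coordinates onto which the affine hull of $\theta(A)$ projects bijectively. Each coordinate takes at most $K$ values, so $|A|\le K^k$. If $A$ is non-critical, then its tie equations express $x_T$ as an affine function of $(x_{T^c},s)$. Let $J_A[h](s)$ be the integral of $h$ over the section of $\Phi_A$ at $s$, with respect to $dx_{T^c}$.

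Fix $T$, $x_{T^c}$ and $s$. As a function of $x_T$, the optimal score is a maximum of at most $K^k$ affine functions. At a point of a face with $T_A=T$, some $k+1$ of these with affinely independent gradients are equal. There are at most $\binom{K^k}{k+1}$ such points, and distinct faces are disjoint. Therefore
$$
\sum_{A\text{ non-critical of rank }k}|J_A[h](s)|\le C_k(n+1)^k\max_{|T|=k}\int\sup_{x_T}|h|\,dx_{T^c}.\tag{3.2}
$$

A facet of $\Phi_A$ is the face of a larger tie set $A'$, which is either non-critical of rank $k+1$ or critical of rank $k$. The Gauss–Green formula in the coordinates $(x_{T^c},s)$ gives, in the sense of distributions,
$$
J_A[h]'=J_A[\partial_Ah]+\sum_{A'\text{ non-critical}}\beta_{AA'}J_{A'}[h]+\sum_{A'\text{ critical}}\beta_{AA'}\Big(\int_{\Phi_{A'}}h\Big)\delta_{s_{A'}}.\tag{3.3}
$$
Here the sums run over facets, the $\beta_{AA'}$ are constants, and $\partial_A=\partial_s+\sum_{c\in T}(\partial x_c/\partial s)\partial_{x_c}$.

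By Cramer's rule, the coefficients of $\partial_A$ and those of the first sum are, up to sign, ratios of minors of order at most $k+1$ of the matrix with rows $(\theta(y)-\theta(y'),N(y)-N(y'))$. The denominators are nonzero minors that avoid the last column. They belong to a finite set that does not depend on $n$. These coefficients are therefore bounded by $C_k(n+1)$.

Start from $I=\sum_y\varphi(y)J_{\{y\}}[h]$ and iterate (3.3). Away from the finitely many levels, $I^{(r)}$ is a linear combination of terms $J_A[\partial h]$, where $A$ has rank $j\le r$ and $\partial$ has order $r-j$. Each term comes from an increasing chain of subsets of $A$. Since $|A|\le K^r$, the number of chains is bounded in terms of $r$. Thus (3.2) gives $|I^{(r)}|\le C_r(n+1)^{C_r}\|h\|_r$. By (3.3), a term of rank $j$ jumps only at levels of critical sets of rank $j$. This proves (b).

The level of $A$ is determined by the transition counts of its members and by the projections of their vectors $\theta(y)$ onto $T_A$. Hence the critical sets of rank at most $r$ have only polynomially many levels. Together with the bounds on $I^{(r)}$ and $I^{(r+1)}$, this bounds the total variation of $I^{(r)}$ and proves (a).

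For (c), write $A=\{y^0,\dots,y^{k+1}\}$. We may compute $c_A$ using any $h$ supported near a point of $\Phi_A$, where only members of $A$ compete. By linearity, it suffices to treat $\varphi=1_{\{y^0\}}$. The functions $\xi_i=H_s(y^0;x)-H_s(y^i;x)$, $1\le i\le k+1$, together with $x_{T^c}$, are affine coordinates on $\mathbb R^{nD+1}$. The absolute value of their Jacobian does not depend on which member is called $y^0$. In these coordinates, $y^0$ wins on the positive orthant, and
$$
s-s_0=-\nu^{-1}\sum_{i\ge1}a_{y^i}\xi_i .
$$
Take $h=\tilde\eta(x_{T^c})\prod_i\eta(\xi_i)$ with nonnegative bump functions and $\eta(0)=1$. Up to a positive factor, $I(s_0+\cdot)$ is a convolution of $k+1$ functions. The $i$th is piecewise smooth, with a single jump of size $-\nu/a_{y^i}$ at zero. The $k$th derivative of the convolution jumps by the product of these sizes, which is $a_{y^0}(-\nu)^{k+1}/\prod_ya_y$. $\square$

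**Corollary 3.1.** *Along $\psi(s)$, the functions $\rho_{ij}$, $m_l$ and $\lambda$ are regular, and the jumps of (2.3) can be computed term by term. If all critical sets of level $s_0$, in windows of every length, have rank at least $k$, then $[\lambda]_{k+1}(s_0)=[\rho_{i_0j_0}]_k(s_0)$.*

**Proof.** By (2.4) and Lemma 3.1(a), the differentiated series converge in supremum norm and in total variation. Such series may be differentiated termwise almost everywhere, and their jumps add.

By (2.5), $\lambda(\psi(s))$ is a smooth function plus $\sum_nM[h_n]$, where $M[h]=\int h\max_yH_s\,dx$. We have
$$
M[h]'=M[\partial_sh]+\int N(v^s)h\,dx .
$$
Iterating this identity proves regularity. In the derivative of order $k+1$, the only term that can jump at $s_0$ is the $k$th derivative of $\int N(v^s)h\,dx$. $\square$

## 4. Nowhere smooth corrections

### 4.1. The parameter region

Let $K=D+2$ and let the means affinely span $\mathbb R^D$. Up to a factor, there is then a unique $e\ne0$ with $\sum e_i=0$ and $\sum e_i\theta_i=0$. Assume that it can be normalized so that
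$$
e_K=-1,\qquad e_1=\tau\in(-1,0),\qquad e_i>0\quad(1<i<K).\tag{4.1}
$$
For $D=1$, this holds whenever $\theta_2-\theta_1>\theta_3-\theta_2>0$. Put $\ell=-\tau$ and $E_i=e_1+\dots+e_i$, so that $E_1=\tau$ and $E_{K-1}=1$. Define
$$
\gamma=-\sum_ie_iw_{ii},\qquad z^+=\sum_ie_iw_{1i},\qquad z^-=-\sum_ie_iw_{iK},
$$
$$
B=z^+-z^-+\gamma,\qquad g=w_{1,K-1}+w_{2K}-w_{1K}-w_{2,K-1},
$$
and the open interval
$$
\mathcal Z=\{\langle e,d\rangle:\ d\in\mathbb R^K,\ d_j+w_{jj}>d_i+w_{ij}\text{ for all }i\ne j\}.
$$

**Definition 4.1.** *$\mathcal U$ is the set of parameters satisfying (4.1) and*
$$
w_{ij}+w_{i'j'}>w_{ij'}+w_{i'j}\qquad(i<i',\ j<j'),\tag{4.2}
$$
$$
z^-,z^+\in\mathcal Z,\qquad0<6\gamma<\ell\min(g,B).\tag{4.3}
$$

Condition (4.2) says that all $2\times2$ minors of $\mathbb P$ are positive. All the conditions are open. They are unchanged by adding $c+b_j-b_i$ to $w_{ij}$, which translates $z^\pm$ and $\mathcal Z$ by $\langle e,b\rangle$.

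The set $\mathcal U$ is nonempty for every $D$. To see this, take any means satisfying (4.1) and apply (2.1) to
$$
w_{ij}=-(i-j)^2-M(i-j)_+-\varepsilon1_{\{j=2\}},\qquad M,\varepsilon>0.
$$
Then (4.2) holds, $\gamma=\varepsilon e_2$, $g=2$ and $B=2\sum_ie_i(i-1)(K-i)>0$. Under (4.2), the inequalities defining $\mathcal Z$ reduce to
$$
w_{i,i+1}-w_{i+1,i+1}<d_{i+1}-d_i<w_{ii}-w_{i+1,i}.
$$
Since $\langle e,d\rangle=-\sum_{i<K} E_i(d_{i+1}-d_i)$ and $E_1<0<E_{K-1}$, the interval $\mathcal Z$ increases to $\mathbb R$ as $M\to\infty$. The numbers $z^\pm$ do not depend on $M$. Thus (4.3) holds for small $\varepsilon$ and large $M$.

Moreover, $\mathcal U\subset\Psi_+$. By the signs in (4.1), every mean is a vertex of the convex hull, except for $\theta_2$ when $K=3$. In that case, place one observation between observations forcing $1$ and $3$, chosen so that states $1$ and $3$ tie. State $2$ then wins because $z^+>z^-$. As $h_n>0$, all $\rho_l$ are positive. So are $\rho_{1K}$ and $\rho_{K1}$, whence $q_{11},q_{KK}<1$.

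**Example 1 (Three states).** Let $\theta=(-2,0,1)$ and
$$
\mathbb P=\begin{pmatrix}0.4&0.4&0.2\\0.001&0.25&0.749\\0.00001&0.01&0.98999\end{pmatrix}.
$$
All $2\times2$ minors are positive, and $e=(-\frac12,\frac32,-1)$. To two decimals, $\gamma=0.11$, $g=1.79$, $B=2.69$, $z^+-z^-=2.57$ and $\mathcal Z-z^-=(-2.60,3.66)$. Hence $\psi\in\mathcal U$. Condition (2.2) holds for state $2$ at $x=-1/2$, and for the other states in the tails. A neighborhood of this model therefore lies in $\mathcal U$ and satisfies the hypotheses of [12].

Call $\psi\in\mathcal U$ *generic* if $E_1,\dots,E_{K-2}$ are algebraically independent over $\mathbb Q$ and the $K^2$ weights are linearly independent over $\mathbb F=\mathbb Q(E_1,\dots,E_{K-2})$. Generic parameters are dense in $\mathcal U$. Indeed, $e_1,\dots,e_{K-1}$ are the barycentric coordinates of $\theta_K$, so the first requirement holds almost everywhere. For fixed means, each of the countably many relations excluded by the second requirement defines a null set of matrices $\mathbb P$.

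For the rest of this section, fix a generic $\psi$ and use the curve of Section 3 with $(i_0,j_0)=(1,K)$. Computed from $w(s)$, the number $\gamma$ is constant and $B(s)=B-(1+\ell)s$. Conditions (4.2) and (4.3) persist for small $s$. By genericity, $B/\gamma$ is not an integer.

### 4.2. Ladders

**Definition 4.2.** *Divide an interval of times into consecutive blocks of lengths $n_0,\dots,n_{L-1}\ge1$. A ladder with these lengths is a set of $LD+2$ paths that agree outside the interval, are in state $1$ just before it, and are in state $K$ just after it. On the interval, they are:*

- *the two constant paths $1$ and $K$;*
- *for $0\le j<L$ and $1<i<K$, the path $y^{j,i}$ that equals $1$ before block $j$, $i$ on block $j$, and $K$ afterwards.*

Under any dependence, the total coefficients of the states on block $j$ form a multiple $\sigma^{(j)}e$ of $e$. A path is in state $1$ on block $j$ exactly when it is below $K$ on block $j+1$. Hence $\sigma^{(j+1)}=\tau\sigma^{(j)}$. Up to a factor, there is thus exactly one dependence. It assigns $\tau^je_i$ to $y^{j,i}$, $-1$ to the constant path $K$, and $\tau^L$ to the constant path $1$. A ladder is therefore a circuit of rank $LD$.

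With this normalization, put $F^*_{ij}=\sum_ya_yN_{ij}(y)$ and $\sigma^*=\sum_jn_j\tau^j$. Then
$$
F^*_{1K}=\tau^L-1,\qquad\sum_jF^*_{ij}=e_i\sigma^*,\qquad F^*_{11}=e_1\sigma^*,\qquad F^*_{KK}=e_K\sigma^*.\tag{4.4}
$$
In particular, a ladder that is a tie set is critical.

**Lemma 4.1.** *Let $s$ be small. Suppose that $r_0=r_L=0$, that $0<r_j<g(s)$ for $0<j<L$, and that*
$$
r_j+\ell r_{j+1}=B(s)-n_j\gamma\qquad(0\le j<L).\tag{4.5}
$$
*Then some ladder with lengths $(n_j)$ is a tie set of level $s$. On the face of any ladder with these lengths and this level, the sum $\bar x_j$ of the observations in block $j$ takes one and the same value. With weights $w(s)$, it satisfies*
$$
\langle\theta_K-\theta_2,\bar x_j\rangle=-r_j-n_j(w_{KK}-w_{22})+w_{12}+w_{2K}-w_{22}-w_{1K}.\tag{4.6}
$$

**Proof.** Begin with an observation forcing $1$, and follow the forward score vector $d$ modulo constants. By choosing the current observation, we can add to $d$ any vector orthogonal to $e$. Thus only $z=\langle e,d\rangle$ is inherited from the past. We arrange that, before the first observation of block $j$ is added,
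$$
d_i=w_{1i}+r_j1_{\{i=K\}},\qquad\text{so that }z=z^+-r_j.\tag{4.7}
$$
This holds for $j=0$.

Whenever $z\in\mathcal Z$, we can choose the observation so that every state is its own unique best predecessor at the next step. This step lowers $z$ by $\gamma$. Do this $n_j-1$ times. By (4.5), $z$ decreases from $z^+-r_j$ to $z^-+\ell r_{j+1}$. It stays in $[z^-,z^+]\subset\mathcal Z$, so all these steps are possible. We may then choose the last observation of the block so that
$$
d_i=-w_{iK}-r_{j+1}1_{\{i=1\}}.\tag{4.8}
$$

If $j<L-1$, the best predecessors of $K$ are now exactly $2,\dots,K$. The unique best predecessor of any $l<K$ is $1$, since (4.2) gives, for $i>1$,
$$
(d_1+w_{1l})-(d_i+w_{il})\ge g(s)-r_{j+1}>0 .
$$
The resulting vector is (4.7) for $j+1$. If $j=L-1$, all states tie as predecessors of $K$, and we finish with an observation forcing $K$. Backtracking produces exactly the paths of the ladder.

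The score differences within a ladder depend on $x$ only through the $LD$ coordinates of the block sums. Since the rank is $LD$, the ties determine these sums. Comparing the coordinates $K$ and $2$ in (4.7) and (4.8) gives (4.6). $\square$

We next solve (4.5) in two ways. Having two solutions will allow us to treat every one of the mean corrections.

**Lemma 4.2.** *For each sign $\pm$ and all large $L$, there are $s_L^\pm$, positive integers $n_j$ and numbers $r_j$ satisfying the hypotheses of Lemma 4.1. The $n_j$ are not all equal, and*
$$
\sigma^*=\frac{B(s_L^\pm)}{\gamma}\sum_{j<L}\tau^j>0.\tag{4.9}
$$
*As $L\to\infty$, we have $s_L^\pm\to0$ and $\sum_j\tau^jr_j\to r^\pm$, where $r^+>r^-$.*

**Proof.** With $b=B/\gamma$ and $r_j=\gamma t_j/\ell$, equation (4.5) at $s=0$ reads
$$
t_{j+1}=b-n_j-t_j/\ell .
$$
Start at $t_0=0$. For the sign $+$, choose the integers $n_j$ successively so that $t_j\in[1,2)$ for odd $j$ and $t_j\in[2,3)$ for even $j\ge2$. For the sign $-$, exchange the two intervals. Denote the resulting infinite sequences by $t^\pm_j$.

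For a given $L$, alter $n_{L-1}$ so that $t_L\in[0,1)$. All $n_j$ are positive, because $b>6/\ell$. Keeping them fixed, replace $b$ by $b+\varepsilon$. This changes $t_j$ by $\varepsilon(1-\tau^{-j})/(1-\tau^{-1})$. Choose $\varepsilon$ so that $t_L$ becomes zero. Then $\varepsilon=O(\ell^L)$, and the replacement is realized by $s_L^\pm=-\gamma\varepsilon/(1+\ell)$. The change in $t_j$ has modulus at most
$$
(\ell^{L-j}+\ell^L)/(1-\ell^L).
$$
For large $L$, this is less than one whenever $0<j<L$. Thus $0<r_j<4\gamma/\ell<g(s_L^\pm)$.

The changes contribute $O(L\ell^L)$ to $\sum_j\tau^jr_j$. Hence $r^\pm=(\gamma/\ell)\sum_{j\ge1}\tau^jt_j^\pm$. Every term $\tau^j(t_j^+-t_j^-)$ is positive, so $r^+>r^-$.

Multiplying (4.5) by $\tau^j$ and summing gives (4.9), because the left-hand side telescopes to zero. If all $n_j$ were equal, $B(s_L^\pm)/\gamma$ would be an integer. This is impossible for large $L$. $\square$

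### 4.3. Ladders cannot be cancelled

**Lemma 4.3.** *Let $L$ be a large prime, and let $s=s_L^\pm$ and $(n_j)$ be as in Lemma 4.2. In a window of any length, every critical set $A$ of level $s$ and rank at most $LD$ is a ladder with lengths $(n_j)$.*

**Proof.** Let $\mathcal G$ be the directed graph formed by the paths of $A$, with vertices $(t,i)$. Its *layer* $t$ consists of the edges from time $t$ to time $t+1$, written as pairs of states. Fix a point of $\Phi_A$. Each edge of $\mathcal G$ leads to a vertex from one of its best predecessors. Hence every path through $\mathcal G$ belongs to $A$. By (4.2), a layer cannot contain both $(i,j')$ and $(i',j)$ with $i<i'$ and $j<j'$. Each layer is therefore a chain in the product order on $S^2$. In particular, it is a forest.

*Step 1: balanced flows.* Call a real function on the edges of $\mathcal G$ *balanced* if its inflow and outflow at $(t,i)$ both equal $\sigma_te_i$, for some numbers $\sigma_t$ with $\sigma_0=\sigma_{n+1}=0$. Since layers are forests, the edge values are determined by the $\sigma_te_i$ and are integer combinations of them. Every dependence of $A$ induces a balanced flow. As $A$ is critical, a nonzero balanced flow exists.

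Let $F_{ij}$ be the total flow on the edges $(i,j)$ of all layers. Along each edge, the increment of the forward score equals the weight plus the observation term. Multiply by the flow and sum. The scores cancel by conservation, and the observation terms vanish because $\sum e_i\theta_i=0$. Thus
$$
\sum_{i,j}F_{ij}w_{ij}(s)=0.\tag{4.10}
$$
By Lemma 4.1, $F^*$ also satisfies (4.10).

*Step 2: a shortest flow.* Choose a nonzero balanced flow with as few nonzero $\sigma_t$ as possible. These occupy an interval $[t_1,t_2]$, since the flow could otherwise be cut at a zero. Normalize by $\sigma_{t_1}=1$.

For $t_1\le t<t_2$, layer $t$ touches all $2K$ vertices. It is not connected. Otherwise, it would carry a function with row sums $\sigma_te_i$ and zero column sums, and we could end the flow earlier. Being a disconnected chain that touches every vertex, the layer has consecutive edges $(i,j)$ and $(i+1,j+1)$. It therefore does not contain $(1,K)$. Summing the flow over the edges up to $(i,j)$ gives
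$$
\sigma_tE_i=\sigma_{t+1}E_j.\tag{4.11}
$$
Consequently, each $\sigma_t$, $t_1\le t\le t_2$, is a Laurent monomial in $E_1,\dots,E_{K-2}$ with coefficient one. In particular, $\bar\sigma=\sum_t\sigma_t\ne0$, and $F$ has entries in $\mathbb F$.

Layer $t_1-1$ has zero row sums. If it contains $(1,K)$, then each state $i>1$ has at most the outgoing edge $(i,K)$, which must carry no flow. The layer then carries $e_j$ on $(1,j)$ for every $j$. Similarly, if layer $t_2$ contains $(1,K)$, then it carries $\sigma_{t_2}e_i$ on $(i,K)$ for every $i$. Let $\epsilon_1,\epsilon_2\in\{0,1\}$ indicate these two events. We obtain
$$
F_{1K}=\epsilon_2\tau\sigma_{t_2}-\epsilon_1 .
$$

*Step 3: comparison with the ladder.* The matrix $F-(F_{1K}/F^*_{1K})F^*$ satisfies (4.10) and has zero $(1,K)$ entry. It is therefore orthogonal to $w(0)$, and it vanishes by genericity. The row sums of $F$ are $e_i\bar\sigma$, so (4.4) gives
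$$
\bar\sigma\,(\tau^L-1)=\sigma^*\,(\epsilon_2\tau\sigma_{t_2}-\epsilon_1).
$$
By algebraic independence, this is an identity of Laurent polynomials in $\tau=E_1,E_2,\dots,E_{K-2}$. Its left-hand side is nonzero, but vanishes at $\tau=1$, where $\sigma^*$ is positive. Hence $\epsilon_1=\epsilon_2=1$ and $\sigma_{t_2}=\tau^r$ for an integer $r$. Thus
$$
\bar\sigma\,(\tau^L-1)=\sigma^*\,(\tau^{r+1}-1).\tag{4.12}
$$
It follows that $\bar\sigma$ depends on $\tau$ alone. Its monomials cannot cancel, so every nonzero $\sigma_t$ is a power of $\tau$.

Dividing (4.12) by $\tau-1$ and setting $\tau=1$ shows that $r+1>0$. Next, evaluate (4.12) at a primitive $L$th root of unity. Since $L$ is prime and the $n_j$ are not all equal, $\sigma^*$ does not vanish there. Hence $L$ divides $r+1$, and $r\ge L-1$.

*Step 4: the rank.* Let $b$ be the number of $t\in[t_1,t_2)$ with $\sigma_{t+1}\ne\sigma_t$. In such a layer, (4.11) forces $(i,j)=(1,K-1)$, with ratio $\sigma_{t+1}/\sigma_t=\tau$, or $(i,j)=(K-1,1)$, with ratio $\tau^{-1}$. Hence $b\ge r$. In the first case, the layer is
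$$
\{(1,l):l<K\}\cup\{(l,K):l>1\},\tag{4.13}
$$
and in the second it is the transpose. In both cases it has $K+D$ edges. Every other layer in this range has at least $K$ edges.

Let $\mathcal G'$ consist of the layers $t_1,\dots,t_2-1$, the $K$ edges leaving $(t_1-1,1)$ and the $K$ edges entering $(t_2+1,K)$. With $u=t_2-t_1+1$, it has $Ku+2$ vertices and at least $K(u+1)+bD$ edges. Its space of circulations therefore has dimension at least $(b+1)D+1$. Every edge of $\mathcal G'$ lies on a path from its source to its sink, so this space is spanned by differences of such paths. With a common prefix and suffix, these paths belong to $A$.

Consider the linear map on circulations that sends a difference of paths to the difference of their vectors $\theta(y)$. Its kernel consists of the balanced flows on $\mathcal G'$, and is one-dimensional by (4.11). Hence
$$
LD\ge\operatorname{rank}A\ge(b+1)D\ge(r+1)D\ge LD .
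$$
Equality holds throughout. Thus exactly $L-1$ layers change $\sigma_t$, and all of them are of the form (4.13). The remaining layers between $t_1$ and $t_2$ have exactly $K$ edges and so are diagonal. By (4.12), $\bar\sigma=\sigma^*$, which identifies the block lengths as $n_0,\dots,n_{L-1}$.

Finally, the paths through $\mathcal G'$ with the chosen prefix and suffix already span the affine hull of $\theta(A)$. As the means are distinct, every member of $A$ has this prefix and suffix. Hence $A$ is the stated ladder. $\square$

### 4.4. The main theorem

**Theorem 4.1.** *Let $D\ge1$ and $K=D+2$. None of the functions $\Delta_1,\dots,\Delta_K$, $R_{11}$, $R_{KK}$ and $\lambda$ is $C^\infty$ on any nonempty open subset of $\mathcal U$. In particular, none is real analytic at any point of $\mathcal U$.*

**Proof.** Generic parameters are dense. It therefore suffices to show that none of these functions is smooth near $s=0$ along the curve through our fixed generic $\psi$.

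Let $L$ be a large prime, $k=LD$ and $s=s_L^\pm$. By Lemma 4.3, no critical set of level $s$ has rank below $k$, and those of rank $k$ are ladders with the same lengths. They have the same coefficients $a_y$ and the same $\nu=\tau^L-1$. Their prefactors in Lemma 3.1(c) thus have the same sign. At least one such ladder occurs, by Lemma 4.1, and $h_n>0$. By Corollary 3.1, the jumps of $\rho_{ij}$ and $m_l$ of order below $k$ vanish at $s$, and there is $C\ne0$ such that
$$
[\rho_{ij}]_k=CF^*_{ij},\qquad[\rho_l]_k=Ce_l\sigma^*,\qquad[m_l]_k=Ce_l\sum_j\tau^j\bar x_j .
$$
The last identity uses the fact that the block sums have the same values on all these faces.

Corollary 3.1, (3.1), (4.4) and (4.9) now give
$$
[\lambda]_{k+1}=C(\tau^L-1)\ne0,\qquad[q_{ii}]_k=\frac{Ce_i\sigma^*(1-q_{ii})}{\rho_i}\ne0\quad(i=1,K).
$$
Since $s_L^\pm\to0$, this proves the claim for $\lambda$, $R_{11}$ and $R_{KK}$.

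Suppose that $\Delta_l$, and hence $\mu_l$, were smooth near $s=0$. For both signs and all large primes $L$, (3.1) would give $\sum_j\tau^j\bar x_j=\sigma^*\mu_l$. Taking the inner product with $\theta_K-\theta_2$ and using (4.6) and (4.9), we would obtain
$$
\sum_j\tau^jr_j=\Big(\sum_{j<L}\tau^j\Big)\Big(w_{12}+w_{2K}-w_{22}-w_{1K}-\frac B\gamma\big(w_{KK}-w_{22}+\langle\theta_K-\theta_2,\mu_l\rangle\big)\Big),
$$
with everything evaluated at $s_L^\pm$. As $L\to\infty$, the right-hand side has the same limit for both signs. This contradicts $r^+>r^-$. $\square$

## 5. Four equally spaced means

The singularities above occur in derivatives of increasing order. With four states, the first derivative can already jump on a dense set.

**Example 2 (Four states).** Let $\theta=(-\frac32,-\frac12,\frac12,\frac32)$ and $\psi(s)=(\mathbb P[w(s)],\theta)$ for $|s|<1/2$, where
$$
w(s)=\begin{pmatrix}s-1&-3&-16&-36\\-4&0&-4&-16\\-16&-4&0&-4\\-36&-16&-4&-1\end{pmatrix}.
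$$
Up to a common factor, the matrix $W$ in (2.1) has diagonal $(e^s,1,1,1)$ and off-diagonal row sums below $0.07$. Its Perron root is at most its largest row sum, so every $p_{ll}$ exceeds $1/2$ and is the maximum of its column. The sequence $(w_{ll})$ is strictly concave, which gives (2.2).

Between observations forcing $1$ and $4$, the observations $(0,0)$ are decoded uniquely as $(2,3)$. Hence $\psi(s)\in\Psi_+$. Every state is visited between returns to $o$, so the matrix $q=(q_{ij})$ is irreducible.

**Theorem 5.1.** *In Example 2, the locally Lipschitz matrix function $s\mapsto R(\psi(s))$ is differentiable at $s\in(-1/2,1/2)$ if and only if $s$ is irrational.*

**Proof.** Apply Section 3 with $N=N_{11}$. A regular Lipschitz function $f$ has one-sided derivatives $f_1(s\pm)$. Since $w(0)$ and the means are rational, all levels are rational. Thus every $\rho_{ij}$, and hence $R$, is differentiable at irrational $s$.

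Let $s_0$ be rational. The vector $(\rho_l)$ is the stationary distribution of $q$, and so is a smooth function of $q$. Differentiability of $R$ would therefore imply that of $\rho_{11}=\rho_1q_{11}$. We show instead that $[\rho_{11}]_1(s_0)<0$. Sets of rank zero are not critical, so Lemma 3.1(b) applies with $k=1$.

*Every critical set of rank one contributes negatively.* Its vectors $\theta(y)$ lie on a line, at positions $\alpha_1<\dots<\alpha_p$. Let $N_1,\dots,N_p$ be the corresponding values of $N$. Since $\theta_1$ is the smallest mean, an interior member can be in state $1$ at a given time only if all members are. The indicator of a transition $1\to1$ at a given time is thus either constant or zero at all interior members. Hence $N_i$ is a convex function of $\alpha_i$. By criticality, it is not affine.

Near a point of the face, the scores are $\alpha_i\xi+N_i(s-s_0)$ up to a common term, where $\xi$ is an affine function of $x$. For $s>s_0$, only the two extreme members win. For $s<s_0$, the thresholds between consecutive members are in their natural order. Differentiating the thresholds in $s$ shows that $c_A(N)$ is a positive multiple of
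$$
\frac{(N_p-N_1)^2}{\alpha_p-\alpha_1}-\sum_{i<p}\frac{(N_{i+1}-N_i)^2}{\alpha_{i+1}-\alpha_i}.
$$
This is negative by the Cauchy–Schwarz inequality.

*A critical set of rank one exists at level $s_0$.* Put $a=1-s_0$. Describe a forward score vector by its increments $u_i=d_{i+1}-d_i$. An observation adds the same arbitrary number to all three increments. As a predecessor of $j$, state $i+1$ beats state $i$ exactly when $u_i$ exceeds the $(i,j)$ entry of
$$
\begin{pmatrix}4-a&-3&-12&-20\\12&4&-4&-12\\20&12&4&-3\end{pmatrix}.
$$
Say that $u$ is of type $\mathrm{Lo}(z)$ if $u_1-u_2=z$ and $u_3\le u_2$. Say that it is of type $\mathrm{Hi}(z)$ if $u_2-u_3=z$ and $u_1\ge u_2$. These types are unaffected by an observation. The thresholds give the following three moves. Each listed edge comes from the unique best predecessor.

| Move | Range of $z$ | Observation chosen so that | Edges | New $u$ |
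|---|---|---|---|---|
| $\mathrm{Lo}(z)\to\mathrm{Lo}(z+a)$ | $(-7,8-a)$ | $u_1\in(-3,4-a)$, $u_2\in(-4,4)$ | $1\to1$, $2\to2$, $3\to3$ | $(u_1+a,\,u_2,\,\max(u_3-1,-4))$ |
| $\mathrm{Lo}(z)\to\mathrm{Hi}(z-1)$ | $(-8,9)$ | $u_1\in(-12,-3)$, $u_2\in(-12,-4)$ | $1\to2$, $2\to3$, $3\to4$ | $(a-3,\,u_1-1,\,u_2)$ |
| $\mathrm{Hi}(z)\to\mathrm{Lo}(z)$ | $(-8,8)$ | $u_2,u_3\in(4,12)$ | $2\to1$, $3\to2$, $4\to3$ | $(u_2,\,u_3,\,3)$ |

The second move followed by the third lowers $z$ by one.

After an observation forcing $1$, the next score vector is the first row of $w(s_0)$, which is of type $\mathrm{Hi}(7)$. Move to $\mathrm{Lo}(7)$ and descend to $\mathrm{Lo}(0)$. Choose an integer $M\ge1$ with $Ma\in\mathbb Z$. Apply the first move $M$ times, each time descending afterwards to $z\in[0,1)$. This returns to $\mathrm{Lo}(0)$. Descend to $\mathrm{Lo}(-7)$ and move to $\mathrm{Hi}(-8)$.

Now choose the observation so that $u_2=12$ and $u_3=20$. The best predecessors of $1$ are then exactly $2,3,4$. Finish with an observation forcing $1$. Backtracking gives exactly three paths, which between the two forced times have the form $y-1,y,y+1$. They form a tie set of rank one. The lowest path has $M$ more transitions $1\to1$ than each of the other two, so the set is critical. Since $h_n>0$, Corollary 3.1 gives $[\rho_{11}]_1(s_0)<0$. $\square$

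This determines the exponent at which the correction can be approximated by polynomials. We use two classical facts [5]. By Jackson's theorem, a Lipschitz function on a compact interval can be uniformly approximated by polynomials of degree $n$ with error $O(1/n)$. By Bernstein's inverse theorem, an error $O(n^{-1-\varepsilon})$ with $\varepsilon>0$ implies that the function is $C^1$ in the interior.

**Corollary 5.1.** *On every nondegenerate compact subinterval of $(-1/2,1/2)$, the error of best uniform approximation of $R(\psi(s))$ by polynomials of degree $n$ is $O(1/n)$. It is not $O(n^{-1-\varepsilon})$ for any $\varepsilon>0$.*

## 6. Conclusion

For Gaussian HMMs with identity covariance, distinct means and positive transition probabilities, the existence theorem of [12] can be strengthened to local Lipschitz continuity of the corrections. For affinely independent means, it can be strengthened to analyticity off finitely many hypersurfaces. Theorem 4.1 shows that the latter conclusion fails throughout an open set as soon as $K=D+2$. Theorem 5.1 shows that Lipschitz continuity cannot in general be replaced by differentiability.

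We have not determined the largest region in which the corrections are nowhere smooth, and for $K>D+2$ we have treated only Example 2. The results leave the fixed point property of VA intact. What they rule out is a general closed formula for its correction, already for three states and scalar observations.
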